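\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textsc{Exponential Decay of the Gap in the Reflect-Reflect-Relax Flow:
A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We give a short proof of Krishan Lal's theorem that the gap of the
Reflect-Reflect-Relax (RRR) flow \emph{decays exponentially} near a transversal
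intersection of two $C^2$ manifolds. The velocity is a \emph{sum of two normal
vectors}, so the projector onto the common tangent directions annihilates it.
That projector minus the Jacobian has a \emph{positive definite} quadratic form.
Evaluating the form at the velocity gives the decay. The argument needs no
principal angles, Taylor remainders, or error bounds. It applies to
intersections of every dimension and gives prefactor one, with any rate below
the squared sine of the Friedrichs angle.
\end{abstract}

{\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 37N40; Secondary 34D20, 65K10.

\noindent{\bfseries Keywords:}
Reflect-Reflect-Relax, Douglas-Rachford, flow limit, transversality,
Lyapunov function}

\section{Introduction}

The Reflect-Reflect-Relax algorithm is a relaxed Douglas-Rachford iteration for
finding a common point of two sets $A,B\subset\R^m$. Its small-step limit,
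advocated by Elser \cite{Elser}, is the differential equation $\dot x=v(x)$ with
\[
v(x):=P_B(R_Ax)-P_Ax,\qquad R_A:=2P_A-\Id .
\]
The main stability theorem for this flow is \cite[Theorem~3.1]{Lal}. It says that
near a transversal intersection of two $C^2$ manifolds there are $\mu>0$ and
$C\ge1$ with
\[
\norm{v(x(t))}\le Ce^{-\mu t}\norm{v(x(0))}\qquad\forall t\ge0,
\]
and hence that the time needed to reach a tolerance $\delta$ is
$O(\log(1/\delta))$.

The argument in \cite{Lal} splits the Jacobian into principal-angle blocks,
compares $v$ with its linearization, and differentiates $\norm{v}^2$. The
difficulty is that the Jacobian vanishes in the directions tangent to $A\cap B$,
so one must show that the velocity avoids them. Two estimates used in \cite{Lal}
can fail when such directions exist (Remark~\ref{rem:compare}).

Two established methods offer other routes. Hesse and Luke \cite{HL}, Phan
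\cite{Phan}, and Dao and Phan \cite{DP} prove local linear convergence of the
discrete iteration, for sets more general than manifolds. They combine
approximate nonexpansiveness of the reflectors with an error bound for the
distance to $A\cap B$. The generalized principle of linearized stability
\cite{PSZ} treats flows near a manifold of equilibria, using a spectral splitting
and coordinates adapted to that manifold. Both methods control a distance, which
must then be compared with the gap $\norm{v}$.

We work with the gap alone and replace these estimates by an exact relation. Let
$\Pi(x)$ project onto the vectors that are tangent both to $A$ at $P_Ax$ and to
$B$ at $P_B(R_Ax)$. Then $\Pi(x)v(x)=0$. Subtracting $\Pi(x)$ from $Dv(x)$
therefore does not change the derivative of $\norm{v}^2$ along the flow, but it
makes the quadratic form negative definite.

\paragraph{Contributions and scope.}
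This note concerns Theorem~3.1 of \cite{Lal}, and not the results of that paper
on discretization or finite sets. No result of \cite{Lal} is assumed.

\begin{enumerate}[(i)]
\item \textbf{A short and complete proof.}
We prove the theorem with $C=1$ and an explicit range of rates, including the
fact that trajectories stay where the estimates hold. The whole proof consists
of Lemma~\ref{lem:jac} and the three steps of Theorem~\ref{thm:main}.

\item \textbf{Clean intersections.}
A separate argument gives the same conclusion for clean intersections, where the
tangent spaces need not span $\R^m$ (Theorem~\ref{thm:clean}).
\end{enumerate}

\medskip
Several ingredients are borrowed. The Jacobian formula and the use of
$\norm{v}^2$ as a Lyapunov function are in \cite{Lal}. The splitting of $v$ into
two normals appears in the proof of \cite[Lemma~4.2]{Phan}, where it gives a lower
bound for $\norm{v}$. Making a quadratic form definite by adding a term that
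vanishes on the relevant vectors is a classical device \cite{Debreu}, and so is
trapping a trajectory by bounding its length. Our contribution is to combine
these through the moving projector $\Pi(x)$.

\section{Preliminaries}

\subsection{The flow, the gap, and the solution time}
Let $A,B\subset\R^m$ be closed, and write $P_A,P_B$ for their nearest-point maps.
The RRR flow is
\begin{equation}\label{eq:flow}
\dot x=v(x)=P_B(R_Ax)-P_Ax .
\end{equation}
The \emph{gap} at $x$ is $\norm{v(x)}$. For a solution starting at $x_0$ and a
tolerance $\delta>0$, the \emph{hitting time} is
\[
T^*_\delta(x_0):=\inf\{t\ge0:\ \norm{v(x(t))}\le\delta\}.
\]

\subsection{Regularity class}
We write $\T_aA$ and $\N_aA$ for the tangent and normal spaces of $A$ at $a$.
Given $x^*\in A\cap B$, let $p_A$, $p_B$, and $\Pi_*$ be the orthogonal projectors
onto $\T_{x^*}A$, $\T_{x^*}B$, and $\T_{x^*}A\cap\T_{x^*}B$. The hypothesis is
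that of \cite{Lal}.

\begin{itemize}
\item \textbf{(S1) Smooth transverse case.}
Near $x^*\in A\cap B$, both sets are $C^2$ embedded submanifolds, and
$\T_{x^*}A+\T_{x^*}B=\R^m$. Equivalently,
\begin{equation}\label{eq:trans}
\N_{x^*}A\cap\N_{x^*}B=\{0\}.
\end{equation}
The maps $P_A,P_B$ are single-valued and $C^1$ near $x^*$, with $DP_A(x^*)=p_A$
and $DP_B(x^*)=p_B$.
\end{itemize}
The last sentence is included in (S1) in \cite{Lal}. It holds automatically for
$C^2$ submanifolds, whether or not they are transversal \cite{LM}.

\subsection{The Jacobian at a regular point}

\begin{lemma}[A positive definite form]\label{lem:jac}
Under (S1), the field $v$ is $C^1$ near $x^*$ and $v(x^*)=0$. With $J:=Dv(x^*)$,
\[
\sigma:=\min_{\norm{z}=1}\ip{z}{(\Pi_*-J)z}>0 .
\]
\end{lemma}

\begin{proof}
The $C^1$ maps $P_A$, $R_A$, $P_B$ all fix $x^*$. Hence $v$ is $C^1$ near $x^*$,
$v(x^*)=0$, and $J=p_B(2p_A-I)-p_A$. Therefore
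\begin{equation}\label{eq:square}
\ip{z}{Jz}=2\ip{p_Az}{p_Bz}-\norm{p_Az}^2-\norm{p_Bz}^2=-\norm{p_Az-p_Bz}^2 ,
\end{equation}
so $\ip{z}{(\Pi_*-J)z}=\norm{\Pi_*z}^2+\norm{p_Az-p_Bz}^2$. If the second term is
zero, then $z-p_Az=z-p_Bz$ is normal to both manifolds and vanishes by
\eqref{eq:trans}. In that case $z$ is tangent to both, and the first term equals
$\norm{z}^2$.
\end{proof}

\section{Main Result}

\subsection{Smooth transverse case}
The following statement contains \cite[Theorem~3.1]{Lal}, with $C=1$.

\begin{theorem}[Exponential decay of the gap]\label{thm:main}
Assume (S1) and let $0<\mu<\sigma$. The point $x^*$ is an equilibrium of
\eqref{eq:flow}, and it has a neighborhood $U$ such that the solution starting at
any $x_0\in U$ exists for all $t\ge0$ and satisfies
\begin{equation}\label{eq:decay}
\norm{v(x(t))}\le e^{-\mu t}\norm{v(x_0)} .
\end{equation}
Consequently, if $0<\delta<\norm{v(x_0)}$, then
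\begin{equation}\label{eq:time}
T^*_\delta(x_0)\le\mu^{-1}\log\bigl(\norm{v(x_0)}/\delta\bigr)<\infty .
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:jac} gives $v(x^*)=0$. For $x$ near $x^*$, put $a:=P_Ax$ and
$b:=P_B(R_Ax)$, and let $\Pi(x)$ be the orthogonal projector onto
$\T_aA\cap\T_bB$. Note that $\Pi(x^*)=\Pi_*$.

\emph{Step 1 (the velocity is a sum of two normals).}
The vector from a point to its nearest point on a manifold is normal to the
manifold there. Since $R_Ax=2a-x$,
\[
v(x)=b-a=(a-x)+(b-R_Ax)\in\N_aA+\N_bB .
\]
Hence $\Pi(x)v(x)=0$.

\emph{Step 2 (positivity persists near $x^*$).}
Let $G(x)$ have as columns a basis of $\N_aA$ followed by a basis of $\N_bB$, both
chosen continuously in $x$. By \eqref{eq:trans} the columns are independent at
$x^*$, and hence nearby. So $\Pi=I-G(G^\top G)^{-1}G^\top$ is continuous near
$x^*$, as is $Dv$. By Lemma~\ref{lem:jac}, there is a closed ball
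$\norm{x-x^*}\le r$ in this neighborhood on which
\[
\ip{z}{(\Pi(x)-Dv(x))z}\ge\mu\norm{z}^2\qquad\forall z\in\R^m .
\]
Take $z=v(x)$. By Step~1,
\begin{equation}\label{eq:key}
\ip{v(x)}{Dv(x)v(x)}\le-\mu\norm{v(x)}^2\qquad\text{for }\norm{x-x^*}\le r .
\end{equation}

\emph{Step 3 (integration).}
Let $U$ consist of the points $x_0$ of the ball with
$\norm{x_0-x^*}+\norm{v(x_0)}/\mu<r$. This set is open and contains $x^*$. As long
as the solution from $x_0\in U$ stays in the ball, \eqref{eq:key} gives
$\frac{d}{dt}\norm{v(x(t))}^2\le-2\mu\norm{v(x(t))}^2$. This implies
\eqref{eq:decay}, and therefore
\[
\norm{x(t)-x^*}\le\norm{x_0-x^*}+\int_0^t\norm{v(x(s))}\,ds
\le\norm{x_0-x^*}+\frac{\norm{v(x_0)}}{\mu}<r .
\]
Thus the solution never reaches the boundary of the ball, so it exists and obeys
\eqref{eq:decay} for all $t\ge0$. Setting the right side of \eqref{eq:decay}
equal to $\delta$ gives \eqref{eq:time}.
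\end{proof}

\subsection{Consequences and comparison}

\begin{remark}[The transverse sink]
Both $J$ and $J^\top$ vanish on $\T_{x^*}A\cap\T_{x^*}B$, so $J$ preserves the
orthogonal complement of this space. On the complement,
$\ip{z}{Jz}\le-\sigma\norm{z}^2$ by Lemma~\ref{lem:jac}, so every eigenvalue there
has real part at most $-\sigma$. This is the hyperbolic sink described in
\cite{Lal}.

By \eqref{eq:decay}, each trajectory from $U$ also has a limit $x_\infty$, with
$v(x_\infty)=0$ and $\norm{x(t)-x_\infty}\le\mu^{-1}e^{-\mu t}\norm{v(x_0)}$. At
$x_\infty$ the two normals of Step~1 sum to zero. The columns of $G$ are
independent, so both normals vanish and $x_\infty=a=b\in A\cap B$.
\end{remark}

\begin{remark}[The rate]
By \eqref{eq:square}, $\sigma$ is the least eigenvalue of $\Pi_*+(p_A-p_B)^2$.
This matrix is $\sin^2\theta$ times the identity on each principal plane of angle
$\theta>0$, and it is the identity on the orthogonal complement of these planes.
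Hence $\sigma=\sin^2\theta_F$, where the Friedrichs angle $\theta_F$ is the least
nonzero principal angle between the tangent spaces, or $\pi/2$ if there is none.
The same angle governs the discrete iteration on subspaces \cite{BBNPW}.

For two distinct lines through the origin of $\R^2$, we have $v(x)=Jx$ and
$(p_A-p_B)^2=\sigma I$. Then $\norm{v(x(t))}=e^{-\sigma t}\norm{v(x_0)}$, so the
threshold $\sigma$ in Theorem~\ref{thm:main} cannot be raised.
\end{remark}

\begin{remark}[Comparison with the original argument]\label{rem:compare}
Step~1 of the proof in \cite{Lal} asserts that $J+J^\top$ is negative definite on
$\T_{x^*}A+\T_{x^*}B$. Step~2 there uses the bound
$\norm{v(x)-J(x-x^*)}\le\eta\norm{J(x-x^*)}$ near $x^*$, with $0<\eta<1$. Under
(S1), both are correct if $x^*$ is isolated in $A\cap B$. Both fail for the
transversal surfaces
\[
A=\{x\in\R^3: x_3=0\},\qquad B=\{x\in\R^3: x_2=x_1^2\},\qquad x^*=0 .
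\]
Indeed, for $x=(s,0,0)$ with small $s\ne0$, we have $Jx=0$ but
$v(x)=P_Bx-x\ne0$. The identity $\Pi(x)v(x)=0$ makes both assertions unnecessary.
\end{remark}

\section{Beyond transversality}

Two curves crossing at a positive angle in $\R^3$ do not satisfy \eqref{eq:trans}.
They do satisfy the following weaker condition, which is used for projection
methods in \cite{AC,FG}.

\begin{itemize}
\item \textbf{(S1$'$) Clean case.}
As in (S1), but with transversality replaced by the following: near $x^*$, the set
$M:=A\cap B$ is a $C^2$ submanifold with $\T_yM=\T_yA\cap\T_yB$ for $y\in M$.
\end{itemize}
The formula for $J$ and identity \eqref{eq:square} did not use transversality. Let
$p_K$ be the orthogonal projector onto $K:=\ker(p_A-p_B)$, and let $\sigma>0$ be
the least eigenvalue of $p_K+(p_A-p_B)^2$. Under (S1) we have $p_K=\Pi_*$, so this
agrees with the earlier definition. We now obtain an asymptotic form of Step~1 by
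expanding around a nearby equilibrium, as in the theory of normal stability
\cite{PSZ}.

\begin{theorem}[Decay at a clean intersection]\label{thm:clean}
Theorem~\ref{thm:main} holds with (S1$'$) in place of (S1).
\end{theorem}

\begin{proof}
\emph{Step 1 (nearby equilibria).}
For $y\in M$ near $x^*$, let $q(y)$ be the orthogonal projector onto
$E_y:=\N_yA\cap\N_yB$. This space has constant dimension
$m-\dim A-\dim B+\dim M$. It is the kernel of the sum of the two tangent
projectors at $y$, which is $C^1$ in $y$. Hence $q$ is $C^1$. For small
$n\in E_y$, the tubular neighborhood theorem gives $P_A(y+n)=y=P_B(y-n)$, and so
$v(y+n)=0$.

Writing $z\in K$ as $p_Az+(z-p_Az)$ shows that $K=\T_{x^*}M\oplus E_{x^*}$. The map
\[
M\times E_{x^*}\times K^\perp\to\R^m,\qquad (y,n,h)\mapsto y+q(y)n+h,
\]
therefore has invertible derivative at $(x^*,0,0)$. By the inverse function
theorem, each $x$ near $x^*$ has the form $\bar x+h$, where $v(\bar x)=0$,
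$h\in K^\perp$, and $h\to0$ as $x\to x^*$.

\emph{Step 2 (asymptotic orthogonality).}
Since $v$ is $C^1$, we have $v(x)=Jh+o(\norm{h})$ as $x\to x^*$. Moreover,
\[
J=(2p_B-I)(p_A-p_B)=(p_B-p_A)(2p_A-I).
\]
As $2p_B-I$ is an isometry, the first factorization gives
$\norm{Jh}\ge\sqrt\sigma\,\norm{h}$. The second gives $Jh\in K^\perp$. Hence
$p_Kv(x)=o(\norm{v(x)})$. By \eqref{eq:square} and the continuity of $Dv$,
\[
\ip{v(x)}{Dv(x)v(x)}\le-\sigma\norm{v(x)}^2+\norm{p_Kv(x)}^2+o(\norm{v(x)}^2).
\]
This gives \eqref{eq:key} for small $r$, and Step~3 of the proof of
Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\section{Conclusion and outlook}

Near a transversal intersection, exponential decay of the gap follows from two
facts: $\Pi v=0$, and the quadratic form of $\Pi-Dv$ is positive definite. The
first is an identity, and by continuity the second need only be checked at $x^*$.
At a clean intersection, an asymptotic version of the identity suffices.

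\paragraph{Outlook.}
The radius $r$ comes from a continuity argument. Bounding it below in terms of
$\theta_F$ and the reaches of $A$ and $B$ would make the basin $U$ fully explicit.

\end{document}
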